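# The Approximation Threshold of Ridge-regularized Regression with a Bounded Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded losses protect regression from outliers but are NP-hard to minimize, so tractable estimators rely on approximation. We determine how accurate such an approximation can be. Consider ridge-regularized regression with a bounded Lipschitz loss $\rho$, on data whose second moment matrix has norm at most $2\gamma^2$ times the regularization parameter, where $\gamma$ is fixed. We give a formula for a threshold $\Gamma(\rho,\gamma)$. Every smaller approximation factor is NP-hard, while $\Gamma$ itself, when finite, is attained in randomized polynomial time up to an arbitrarily small additive error. For the clipped absolute loss and $\gamma\ge1$, the threshold is $4\gamma^2/(4\gamma-1)$.

For this loss we also prove that the relax-and-round estimator of Yu, Aslan and Schuurmans approximates its own objective within the factor $(1+\sqrt{1+4\gamma^2})/2$. Unless P = NP, no polynomial-time method lowers this factor by an additive $1/3$. Finally, a three-point example shows that their rounded estimate can have unbounded response to one leverage point.

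## 1 Introduction

A convex loss allows a single leverage point to control a regression estimate. A bounded loss limits the cost of each observation, but minimizing it is NP-hard. Yu, Aslan and Schuurmans [1] responded to this dilemma with *Variational M-estimation*, in which a regularized bounded loss is relaxed to a semidefinite program and the solution is rounded. They certified the optimality gap after the computation, and noted that a tight a priori bound is difficult to obtain. This leaves two questions: how much does the relaxation lose, and could another tractable estimator lose less?

The main contribution of this paper is an exact answer to the second question for ridge-regularized M-estimation with any bounded Lipschitz loss. The answer is expressed through one parameter $\gamma$, which compares the spectral norm of the design with the strength of the regularizer. For each fixed $\gamma$ we prove an NP-hardness bound, and give a randomized estimator that matches it up to an arbitrarily small additive error. The threshold exceeds 1 as soon as the regularizer is too weak to guarantee convexity.

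We then return to the estimator of [1]. For clipped Lipschitz losses it has a simple a priori guarantee. For the clipped absolute loss, that guarantee is within an additive $1/3$ of the hardness bound at every $\gamma$. We also show that the restrictions in the robustness theorem of [1] cannot be dropped for the rounded estimate.

The closest previous hardness results concern unregularized problems. Exact minimization is treated in [1], a constant-factor bound for Tukey losses is proved in [2], and the number of violated equations is shown to be hard to approximate within any constant in [3]. To our knowledge, no matching upper and lower bounds were known for the regularized problem.

Our proofs build on two existing ideas. Matching Gaussian rounding against a central limit argument comes from work on the $L_p$ Grothendieck and subspace approximation problems [4, 5]. Obtaining NP-hardness from a subspace defined by smooth label cover is due to [6], and we follow the decoding argument of [7]. What is added here is a construction and a rounding scheme that match for an arbitrary loss, where no homogeneity is available. For losses with a corner at zero, the optimal algorithm reduces to a known convex surrogate, used in graduated non-convexity [8] and in perspective relaxations [9, 10]. In that case our contribution is its optimality.

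Other recent work addresses different questions. Branch-and-bound methods [11] solve penalized trimmed regression exactly, with running times that may be exponential in the dimension. The condition-number barrier of [12] concerns sparse least squares and assumes a small-set expansion hypothesis.

## 2 Preliminaries

The data are a rational $n\times p$ matrix $X$ with rows $\mathbf x_i^T$, a rational vector $\mathbf y$, and a rational $\lambda>0$. Let $K=XX^T$, and let $\|K\|$ be its spectral norm. The regularized M-estimator minimizes

$$F(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\rho(y_i-\mathbf x_i^T\boldsymbol\theta)+\frac\lambda2\|\boldsymbol\theta\|_2^2. \tag{1}$$

Write $F^*$ for the minimum.

**Losses:** Throughout, a *loss* is a non-constant $L$-Lipschitz function $\rho:\mathbb R\to[0,1]$ that vanishes at $0$, is nondecreasing away from $0$, and can be evaluated to any precision in polynomial time. In particular, $F^*\le F(\mathbf 0)\le1$. The standard examples are
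$$\min(1,\ell),\qquad \frac{\ell}{1+\ell},\qquad 1-e^{-\ell},\qquad\text{with }\ell(r)=|r|\text{ or }\ell(r)=r^2. \tag{2}$$

**Strength of regularization:** The value of $\lambda$ has meaning only relative to the scale of $X$.

**Definition 1.** *An instance is $\gamma$-bounded if $\|K\|/n\le2\gamma^2\lambda$.*

We fix a rational $\gamma>0$ and put
$$a=\frac1{4\gamma^2}.$$
The definition says that $\frac\lambda2\|\boldsymbol\theta\|_2^2\ge\frac an\|X\boldsymbol\theta\|_2^2$ for all $\boldsymbol\theta$. It constrains only second moments. The dimension is unrestricted, and an individual input can have norm of order $\gamma\sqrt{\lambda n}$, so leverage points are allowed.

## 3 The Approximation Threshold

A convex relaxation cannot distinguish one parameter vector from a distribution over parameter vectors. It therefore treats each residual as a random variable $W$, and pays for the variance through the regularizer. Define

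$$c(W)=\mathbb E\rho(W)+a\operatorname{Var}W,\qquad W^t=\mathbb EW+t\sqrt{\operatorname{Var}W}\,G\quad(t\ge0),$$

where $G$ is standard Gaussian. The threshold measures the cost of replacing each residual by a Gaussian, when all residuals must share the same scale factor $t$.

**Definition 2 (Threshold).** *$\Gamma(\rho,\gamma)$ is the least $\Gamma\ge1$ such that*
$$\min_{t\ge0}\sum_{j=1}^m c(W_j^t)\ \le\ \Gamma\sum_{j=1}^m c(W_j) \tag{3}$$
*for every finite list $W_1,\dots,W_m$ of finitely supported real random variables. It is $\infty$ if no such number exists.*

**Theorem 1.** *Fix a loss $\rho$, a rational $\gamma>0$, and $1\le\Gamma'<\Gamma(\rho,\gamma)$. There are constants $c_Y>0$ and $c_N>\Gamma'c_Y$ such that it is NP-hard to distinguish $F^*\le c_Y$ from $F^*\ge c_N$ on $\gamma$-bounded instances.* (Proof in Appendix A.)

Consequently, for some constant $\epsilon>0$, no polynomial-time estimator guarantees $F(\hat{\boldsymbol\theta})\le\Gamma'F^*+\epsilon$ unless P = NP. By Markov's inequality, no randomized polynomial-time estimator does so in expectation unless NP = RP.

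To evaluate the threshold, let $g(r)=\rho(r)+ar^2$, let $g^{**}$ be its convex envelope, and define
$$\rho_\gamma(r)=g^{**}(r)-ar^2=\inf\{c(W):\mathbb EW=r\}, \tag{4}$$
where the infimum is over finitely supported $W$.

**Proposition 1.** *Let $\rho$ be a loss.*

*(i) $\Gamma(\rho,\gamma)=1$ if and only if $g$ is convex.*

*(ii) Suppose $\rho$ is within constant factors of $\min(1,\ell)$ for a convex Lipschitz $\ell\ge0$. Then $\Gamma(\rho,\gamma)$ is finite, and is $\Theta(\gamma)$ as $\gamma\to\infty$.*

*(iii) If $\rho(r)\ge b\min(1,|r|)$ for some $b>0$, then $\Gamma(\rho,\gamma)=\sup_{r\ne0}\rho(r)/\rho_\gamma(r)$.*

*(iv) For $\rho(r)=\min(1,|r|)$,*
$$\Gamma(\rho,\gamma)=\begin{cases}\dfrac{4}{4-\gamma^2},&\gamma\le1,\\[2mm]\dfrac{4\gamma^2}{4\gamma-1},&\gamma\ge1.\end{cases} \tag{5}$$

(Proof in Appendix B.)

Part (ii) covers all the losses in (2), since $\min(1,r^2)$ is a clipped Huber loss. Part (i) locates the boundary of tractability. For example, the Geman-McClure loss $r^2/(1+r^2)$ has $\min\rho''=-1/2$. Its objective is convex whenever $\gamma\le1$, and is NP-hard to approximate within some constant factor for each fixed $\gamma>1$.

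## 4 A Matching Approximation

We now show that the lower bound is attained. Fix a small $h>0$ with $1/h$ an integer. Let $\mathcal G$ be the set of multiples of $h$ with absolute value at most $\lceil2\gamma\sqrt n\rceil$.

**Relaxation:** Introduce a mean $\bar{\boldsymbol\theta}$, a second moment matrix $\Theta$, and for each observation a probability vector $q_i$ on $\mathcal G$. Solve the semidefinite program

$$\begin{aligned}\min\quad&\frac1n\sum_{i}\sum_{z\in\mathcal G}q_i(z)\rho(y_i-z)+\frac\lambda2\operatorname{tr}\Theta\\
\text{subject to}\quad&\Theta\succcurlyeq\bar{\boldsymbol\theta}\bar{\boldsymbol\theta}^T,\qquad\operatorname{tr}\Theta\le2/\lambda,\\
&\sum_zq_i(z)z=\mathbf x_i^T\bar{\boldsymbol\theta},\qquad\sum_zq_i(z)z^2\le\mathbf x_i^T\Theta\mathbf x_i+h^2\quad\text{for all }i.\end{aligned} \tag{6}$$

**Rounding:** Put $\Sigma=\Theta-\bar{\boldsymbol\theta}\bar{\boldsymbol\theta}^T$ and $D=(\frac\lambda2\operatorname{tr}\Sigma)^{1/2}$. If $D=0$, return $\bar{\boldsymbol\theta}$. Otherwise draw $\boldsymbol\xi\sim N(\mathbf 0,\Sigma)$, and return the best of the vectors $\bar{\boldsymbol\theta}+t\boldsymbol\xi$ with $tD\in\{0,h,2h,\dots,1\}$.

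**Theorem 2.** *Fix a loss $\rho$ and a rational $\gamma>0$ with $\Gamma(\rho,\gamma)<\infty$. For $\epsilon\in(0,1)$ and a suitable $h=\Theta(\epsilon)$, this estimator runs in time polynomial in the input length and $1/\epsilon$. On every $\gamma$-bounded instance,*
$$\mathbb EF(\hat{\boldsymbol\theta})\le\Gamma(\rho,\gamma)\,F^*+\epsilon.$$
(Proof in Appendix C.)

Under the condition of Proposition 1(iii), randomization is unnecessary. Let $F_\gamma$ be (1) with $\rho_\gamma$ in place of $\rho$. On $\gamma$-bounded instances $F_\gamma$ is convex, and $F_\gamma\le F\le\Gamma F_\gamma$. Its minimizer therefore attains the threshold.

## 5 Properties of Variational M-estimation

We next consider the estimator of [1] for a clipped loss $\min(1,\ell)$. Assume that $\ell\ge0$ is convex and $L$-Lipschitz, with $\ell(0)=0$. For weights $\boldsymbol\eta\in[0,1]^n$ write $s=\mathbf 1^T\boldsymbol\eta$. The variational objective is
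$$J(\boldsymbol\theta,\boldsymbol\eta)=\sum_i\eta_i\ell(y_i-\mathbf x_i^T\boldsymbol\theta)+n-s+\frac{\lambda s}2\|\boldsymbol\theta\|_2^2.$$
Unlike in (1), its regularizer depends on the weights. The relaxation in [1] minimizes
$$\Phi(\boldsymbol\eta,M)=n-s+\sup_{\boldsymbol\nu}\Big\{\sum_i\eta_i\big(y_i\nu_i-\ell^*(\nu_i)\big)-\frac1{2\lambda}\boldsymbol\nu^T(K\circ M)\boldsymbol\nu\Big\} \tag{7}$$
subject to $\boldsymbol\eta\in[0,1]^n$, $M\succcurlyeq0$, $M\mathbf 1=\boldsymbol\eta$ and $\operatorname{tr}M\le1$. Here $\circ$ is the componentwise product, $\ell^*$ is the Fenchel conjugate, and each $\nu_i$ ranges over $\operatorname{dom}\ell^*\subseteq[-L,L]$.

The *rounded estimate* minimizes $J(\cdot,\boldsymbol\eta)$ at the relaxed weights. It may then be reoptimized locally. Following [1], let $R_0=\min J$ and $R_1=\min\Phi$, and let $R_2$ and $R_3$ be the values of $J$ after rounding and after reoptimization. These satisfy $R_1\le R_0\le R_3\le R_2$.

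**Optimality gap:** The four values are always within an explicit factor of each other.

**Theorem 3.** *For $\ell$ as above and every $\gamma$-bounded instance,*
$$R_2\le\beta R_1,\qquad\text{where}\quad\beta=\frac{1+\sqrt{1+4L^2\gamma^2}}2.$$
*For $\ell(r)=|r|$ and every $\gamma$, equality holds for some instance and some optimal relaxed solution.* (Proof in Appendix D.1.)

**Corollary 1.** *Let $\ell(r)=|r|$ and fix a rational $\gamma>0$. On $\gamma$-bounded instances, it is NP-hard to approximate $R_0$ within any factor smaller than the value $\Gamma$ in (5). Moreover, $\beta-\Gamma<1/3$.* (Proof in Appendix D.2.)

For large $\gamma$, the guarantee is $\gamma+\frac12+O(1/\gamma)$ and the hardness bound is $\gamma+\frac14+O(1/\gamma)$. Thus no tractable strengthening of (7) can improve even the leading constant, unless P = NP.

**Robustness:** Theorem 3 of [1] states that the estimate remains bounded when one observation $(x,y)$ is perturbed, provided $x$ stays bounded, or $y$ stays bounded, or $\ell(y)/\|x\|^2\to\infty$. It also requires an unperturbed inlier, and $(0,0)$ qualifies as one. Outside these cases the conclusion can fail for the rounded estimate.

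**Theorem 4.** *Let $\ell(r)=|r|$, $p=1$ and $\lambda=1$, and take the observations $(0,0)$, $(2,2)$ and $(T,-bT)$. For every $b\ge1$ and all sufficiently large $T$, every optimal relaxed solution gives the rounded estimate $-b$. Hence the rounded estimate has unbounded response to one observation.* (Proof in Appendix D.3.)

This statement concerns the estimate before reoptimization. If $b^2>2$, the next weight update gives $\boldsymbol\eta=\mathbf 0$. Then $J$ no longer depends on $\theta$, and the final output is determined by a tie-breaking convention.

## 6 Conclusion

For every bounded Lipschitz loss and every fixed spectral bound, we have identified the best factor achievable for ridge-regularized M-estimation in randomized polynomial time, allowing a small additive error and assuming NP ≠ RP. For the clipped absolute loss, the relaxation of [1] is nearly optimal for its own objective. Closing the remaining additive gap of less than $1/3$ is open, as is finding a closed form for the threshold of smooth losses. The lower bounds concern worst-case objective values in growing dimension, and do not exclude better guarantees under a statistical model.

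## References

[1] Y. Yu, Ö. Aslan, and D. Schuurmans. A polynomial-time form of robust regression. In *NIPS*, 2012.

[2] K. Clarkson, R. Wang, and D. Woodruff. Dimensionality reduction for Tukey regression. In *ICML*, 2019.

[3] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2), 1997.

[4] G. Kindler, A. Naor, and G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. *Mathematics of Operations Research*, 35(2), 2010.

[5] A. Deshpande, M. Tulsiani, and N. Vishnoi. Algorithms and hardness for subspace approximation. In *SODA*, 2011.

[6] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12(1), 2016.

[7] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

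[8] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[9] H. Dong, K. Chen, and J. Linderoth. Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083, 2015.

[10] A. Gómez and J. Neto. Outlier detection in regression: Conic quadratic formulations. arXiv:2307.05975, 2023.

[11] X. Meng, A. Gómez, and R. Mazumder. Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

[12] H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[13] L. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

---

# Supplement

The proofs are arranged as follows.

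- **Appendix A:** the lower bound.
- **Appendix B:** evaluation of the threshold.
- **Appendix C:** analysis of the matching estimator.
- **Appendix D:** optimality gap and robustness of Variational M-estimation.

## A NP-hardness

### A.1 Two Known Results

A *label cover* instance consists of a regular graph $(V,E)$ and, for each edge $e=(u,w)$, maps $\pi_{eu},\pi_{ew}:[\Lambda]\to[\Lambda']$. A labeling $A:V\to[\Lambda]$ satisfies $e$ if $\pi_{eu}(A(u))=\pi_{ew}(A(w))$.

**Fact 1 (Smooth label cover [6]; see also [7]).** *For all $\delta,\zeta,\chi\in(0,1)$ there are constants $\Lambda,\Lambda'$, and a constant $d$ depending only on $\zeta$, such that it is NP-hard to distinguish the following cases.*

- *YES: some labeling satisfies every edge.*
- *NO: no labeling satisfies more than a $\zeta$ fraction of the edges.*

*This holds for instances with three additional properties.*

1. *For each vertex $u$ and labels $k\ne k'$, at most a $\chi$ fraction of the edges $e$ at $u$ have $\pi_{eu}(k)=\pi_{eu}(k')$.*
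2. *Every preimage $\pi_{eu}^{-1}(l)$ has at most $d$ elements.*
3. *Every set of at least $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.*

**Fact 2 (Normal approximation [13, Ch. 3]).** *Let $\xi_k$ be finitely many independent mean-zero variables with total variance $\sigma^2>0$. For every $L$-Lipschitz $f$,*
$$\Big|\mathbb Ef\Big(\sum_k\xi_k\Big)-\mathbb Ef(\sigma G)\Big|\le\frac{3L}{\sigma^2}\sum_k\mathbb E|\xi_k|^3.$$

In particular, the difference is at most $3LB$ if every $|\xi_k|\le B$. This last bound also holds when $\sigma=0$.

### A.2 A Subspace of Fractional Labelings

Given a label cover instance, let $\mathcal V$ be the subspace of vectors $\mathbf v=(\mathbf v_u)_{u\in V}$, with $\mathbf v_u\in\mathbb R^\Lambda$, that satisfy
$$\sum_{k\in\pi_{eu}^{-1}(l)}v_{uk}=\sum_{k\in\pi_{ew}^{-1}(l)}v_{wk}\qquad\text{for all }e=(u,w)\text{ and }l\in[\Lambda']. \tag{8}$$
The next lemma is the decoding argument of [6, 7] in the form we need.

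**Lemma 1.** *For each $\delta\in(0,1)$, the parameters of Fact 1 can be chosen so that the following hold.*

- *In the YES case, some $\mathbf v\in\mathcal V$ has every $\mathbf v_u$ equal to a standard basis vector.*
- *In the NO case, for every $\mathbf v\in\mathcal V$, fewer than $\delta|V|$ vertices satisfy both $\|\mathbf v_u\|_2\le1/\delta$ and $\|\mathbf v_u\|_\infty\ge\delta$.*

*Proof.* For the first claim, use the indicator vectors of a satisfying labeling.

For the second, take $\zeta=\delta^{10}/128$, which fixes $d$, and then take $\chi=\delta^{10}/(1024d^4)$. Suppose the set $V'$ of vertices satisfying both inequalities has size at least $\delta|V|$. For $u\in V'$ define
$$A_u=\{k:|v_{uk}|\ge\delta/2\},\qquad B_u=\{k:|v_{uk}|\ge\delta/(4d)\}.$$
Then $1\le|A_u|\le4/\delta^4$ and $|B_u|\le16d^2/\delta^4$.

Call an edge $e=(u,w)$ inside $V'$ *good* if $\pi_{eu}$ is injective on $B_u$ and $\pi_{ew}$ is injective on $B_w$. By property 1 and regularity, injectivity fails on at most $\chi(16d^2/\delta^4)^2|E|=\delta^2|E|/4$ edges. By property 3, at least $\delta^2|E|/4$ edges are good.

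On a good edge choose $k$ with $|v_{uk}|\ge\delta$, and let $l=\pi_{eu}(k)$. The other elements of $\pi_{eu}^{-1}(l)$ lie outside $B_u$, so by property 2 the left side of (8) has absolute value at least $3\delta/4$. On the right side, the labels outside $B_w$ contribute at most $\delta/4$ in absolute value, and at most one label lies in $B_w$. Hence some $k'\in A_w$ has $\pi_{ew}(k')=l$.

Label each $u\in V'$ independently and uniformly from $A_u$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\delta^8/16$. The expected satisfied fraction is at least $\delta^{10}/64>\zeta$, a contradiction. ∎

### A.3 Proof of Theorem 1

**Choosing the residuals:** Since $\Gamma'<\Gamma(\rho,\gamma)$, there is a list $W_1,\dots,W_m$ for which
$$C_N:=\min_{t\ge0}\frac1m\sum_jc(W_j^t)\ >\ \Gamma'C_Y,\qquad\text{where}\quad C_Y:=\frac1m\sum_jc(W_j). \tag{9}$$
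The average variance $\bar v=\frac1m\sum_j\operatorname{Var}W_j$ is positive, since otherwise $C_N=C_Y$. Thus $C_Y>0$.

Taking $t=0$ shows that $C_N\le1$, so the minimum in (9) can be restricted to $t^2\le1/(a\bar v)$. Both sides of (9) are therefore continuous in the values and probabilities of the $W_j$, and we may take these to be rational.

Using a common denominator $N$, write $W_j=r_j+Z_j(\omega)$, where $\omega$ is uniform on $[N]$ and $Z_j$ has mean zero. Let $B=\max_{j,\omega}|Z_j(\omega)|$. Choose $\delta\in(0,1)$ so small that
$$a\bar v/\delta^2\ge1\qquad\text{and}\qquad(1-\delta)(C_N-3LB\delta)>\Gamma'C_Y. \tag{10}$$
All these quantities are constants. Apply Lemma 1 with this $\delta$.

**Construction:** Create one observation for each triple $(u,j,\boldsymbol\omega)\in V\times[m]\times[N]^\Lambda$, with response $r_j$. There are $n=mN^\Lambda|V|$ observations. Define a linear map $Q:\mathcal V\to\mathbb R^n$ by
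$$(Q\mathbf v)_{u,j,\boldsymbol\omega}=-\sum_kv_{uk}Z_j(\omega_k).$$
Let $X$ be the $n\times n$ orthogonal projector onto the range of $Q$, and let $\lambda=1/(2\gamma^2n)$. The matrix $X$ is rational and computable in polynomial time. Since $\|K\|\le1$, the instance is $\gamma$-bounded.

The regularizer equals $\frac an\|\boldsymbol\theta\|_2^2$. Replacing $\boldsymbol\theta$ by $X\boldsymbol\theta$ preserves the predictions and does not increase the norm. It therefore suffices to consider $\boldsymbol\theta=Q\mathbf v$ with $\mathbf v\in\mathcal V$.

For fixed $(u,j)$ and uniform $\boldsymbol\omega$, the residual has mean $r_j$, and its variance is the mean of $(Q\mathbf v)_{u,j,\boldsymbol\omega}^2$. Consequently
$$F(Q\mathbf v)=\frac1{|V|}\sum_uf(\mathbf v_u),\qquad\text{where}\quad f(\mathbf z)=\frac1m\sum_jc\Big(r_j+\sum_kz_kZ_j(\omega_k)\Big). \tag{11}$$

**The YES case:** At a standard basis vector, $f$ equals $C_Y$. Hence $F^*\le C_Y$.

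**The NO case:** If $\|\mathbf z\|_2>1/\delta$, the variance terms alone give
$$f(\mathbf z)\ge a\bar v\|\mathbf z\|_2^2\ge1\ge C_N.$$
If $\|\mathbf z\|_\infty<\delta$, put $t=\|\mathbf z\|_2$. The $j$th random variable in (11) has the same mean and variance as $W_j^t$. Its random summands are independent and bounded by $B\delta$, so Fact 2 gives
$$f(\mathbf z)\ge\frac1m\sum_jc(W_j^t)-3LB\delta\ge C_N-3LB\delta.$$
By Lemma 1, one of these two cases applies to at least a $1-\delta$ fraction of the vectors $\mathbf v_u$. Since $f\ge0$, we obtain $F^*\ge(1-\delta)(C_N-3LB\delta)$.

By (10), the theorem holds with $c_Y=C_Y$ and $c_N=(1-\delta)(C_N-3LB\delta)$. ∎

## B Evaluating the Threshold

We prove the four parts of Proposition 1. Note that
$$c(W)=\mathbb Eg(W)-a(\mathbb EW)^2\qquad\text{and}\qquad c(W^0)=\rho(\mathbb EW).$$
The first identity also gives the equality in (4).

### B.1 Proof of Part (i)

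If $g$ is convex, Jensen's inequality gives $c(W^0)\le c(W)$, so $\Gamma=1$.

Otherwise choose $r$ with $g^{**}(r)<g(r)$. Let $A$ be an affine function supporting $g^{**}$ at $r$, so that $g-A\ge0$. The function $\sigma\mapsto\mathbb E(g-A)(r+\sigma G)$ is continuous and positive on $[0,\infty)$, and tends to infinity. Its minimum $\mu$ is therefore positive.

Since $g^{**}(r)=A(r)$, some finitely supported $W$ has mean $r$ and $\mathbb E(g-A)(W)<\mu$. For every $t$,
$$c(W^t)-c(W)\ge\mu-\mathbb E(g-A)(W)>0.$$
Thus (3) fails with $\Gamma=1$. ∎

### B.2 Proof of Part (ii)

First let $\rho=\min(1,\ell)$, where $\ell$ is convex and $L'$-Lipschitz. Given $W$, put $r=\mathbb EW$ and $q=P(\ell(W)>1)$. By Cauchy-Schwarz,
$$\big|\mathbb E[(W-r)\mathbf 1_{\ell(W)\le1}]\big|=\big|\mathbb E[(W-r)\mathbf 1_{\ell(W)>1}]\big|\le\sqrt{q\operatorname{Var}W}.$$
Bounding $\ell$ below by a supporting line at $r$ now gives
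$$\mathbb E\rho(W)\ge q+(1-q)\ell(r)-L'\sqrt{q\operatorname{Var}W}\ge\rho(r)-L'\sqrt{q\operatorname{Var}W}.$$
Also $\sqrt{q\operatorname{Var}W}\le\gamma(q+a\operatorname{Var}W)\le\gamma\,c(W)$. Hence
$$c(W^0)\le(1+L'\gamma)\,c(W).$$
Changing $\rho$ by constant factors changes this bound by a constant factor. This proves finiteness and the upper bound.

For the lower bound, fix $r$ with $\rho(r)>0$. By reflection we may assume $r>0$. For $2\gamma\ge r$, let $W$ equal $2\gamma$ with probability $r/(2\gamma)$, and $0$ otherwise. Then $c(W)\le r/\gamma$. For every $t$ we have $P(W^t\ge r)\ge1/2$, so $c(W^t)\ge\rho(r)/2$. Therefore $\Gamma\ge\gamma\rho(r)/(2r)$. ∎

### B.3 Proof of Part (iii)

The bound in B.2 applies with $\ell=|\cdot|$, and shows that $\rho_\gamma(r)>0$ for $r\ne0$. Taking $t=0$ in (3) gives $\Gamma\le\sup_{r\neq0}\rho(r)/\rho_\gamma(r)$.

For the converse, we add residuals of negligible cost that force $t$ to be nearly zero. Fix a finitely supported $W$ with mean $r\ne0$, and fix $\delta\in(0,1)$. Let $S$ take each of the values $\pm1$ with probability $\delta/(2N)$, and equal $0$ otherwise. Consider the list consisting of $W$ and $N$ copies of $S$. Its total cost is at most $c(W)+(1+a)\delta$.

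For $t\le\delta$ we have $c(W^t)\ge\rho(r)-L\delta\sqrt{\operatorname{Var}W}$. For $t\ge\delta$ we have
$$Nc(S^t)\ge Nb\,\mathbb E\min\big(1,\ \delta\sqrt{\delta/N}\,|G|\big),$$
which grows like $\sqrt N$ and so exceeds $1$ for large $N$. Applying (3) to this list yields
$$\rho(r)-L\delta\sqrt{\operatorname{Var}W}\le\Gamma\big(c(W)+(1+a)\delta\big).$$
Let $\delta\to0$, and then take the infimum over $W$. ∎

### B.4 Proof of Part (iv)

Set $(r_1,r_2)=(1-\gamma^2,1+\gamma^2)$ if $\gamma\le1$, and $(r_1,r_2)=(0,2\gamma)$ if $\gamma\ge1$. We claim that
$$\rho_\gamma(r)=\begin{cases}|r|,&|r|\le r_1,\\1-a(r_2-|r|)^2,&r_1\le|r|\le r_2,\\1,&|r|\ge r_2.\end{cases}$$
The displayed function is at most $\rho$. Adding $ar^2$ to it gives a convex function that is affine on $[r_1,r_2]$ and on $[-r_2,-r_1]$, and agrees with $g$ outside the interiors of these intervals. That function is therefore $g^{**}$, which proves the claim.

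On $[0,\infty)$ the function $\rho_\gamma$ is concave, nondecreasing and zero at the origin. Thus $r/\rho_\gamma(r)$ is nondecreasing and $1/\rho_\gamma(r)$ is nonincreasing. The supremum in part (iii) is attained at $r=1$, where it equals (5). ∎

## C Analysis of the Matching Estimator

We first record a way to adjust variances.

**Lemma 2.** *Let $h\in(0,1]$ and $v\ge0$, and let $W$ be finitely supported with $\operatorname{Var}W\le v+h^2$. Then some finitely supported $W'$ has the same mean, variance exactly $v$, and $\mathbb E\rho(W')\le\mathbb E\rho(W)+(L+1)h$.*

*Proof.* If $\operatorname{Var}W>v$, contract $W$ towards its mean. Then $\mathbb E|W-W'|\le\sqrt{\operatorname{Var}W}-\sqrt v\le h$. Otherwise add independent noise that takes each of the values $\pm\sqrt{(v-\operatorname{Var}W)/h}$ with probability $h/2$, and is zero otherwise. This raises the expected loss by at most $h$. ∎

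We now prove Theorem 2. Constants in $O(\cdot)$ depend only on $\rho$ and $\gamma$.

**Relaxation:** A minimizer $\boldsymbol\theta^*$ of $F$ has $\|\boldsymbol\theta^*\|_2^2\le2/\lambda$, and hence $\|X\boldsymbol\theta^*\|_2\le2\gamma\sqrt n$. Take $\bar{\boldsymbol\theta}=\boldsymbol\theta^*$ and $\Theta=\boldsymbol\theta^*\boldsymbol\theta^{*T}$. Let $q_i$ be the distribution with mean $\mathbf x_i^T\boldsymbol\theta^*$ on the neighboring grid points. This is feasible for (6), with value at most $F^*+Lh$.

The feasible set is bounded and has an explicit relative interior point: take $\bar{\boldsymbol\theta}=\mathbf 0$, $\Theta=I/(\lambda p)$, and each $q_i$ a mixture of the point mass at $0$ and the uniform distribution, with second moment $h^2/2$. The ellipsoid method [14] therefore finds, in polynomial time, a feasible solution of value $S\le F^*+O(h)$.

**Rounding:** For this solution put $v_i=\mathbf x_i^T\Sigma\mathbf x_i$. Since the instance is $\gamma$-bounded,
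$$a\sum_{i=1}^nv_i\le a\|K\|\operatorname{tr}\Sigma\le nD^2.$$
Define $v_0\ge0$ by $a\sum_{i=0}^nv_i=nD^2$.

When $z\sim q_i$, the variable $y_i-z$ has mean $y_i-\mathbf x_i^T\bar{\boldsymbol\theta}$ and variance at most $v_i+h^2$. Lemma 2 turns it into a variable $W_i$ of variance $v_i$. Applying the lemma to the constant $0$ gives a further variable $W_0$ of variance $v_0$. Since $\frac\lambda2\operatorname{tr}\Theta=\frac\lambda2\|\bar{\boldsymbol\theta}\|_2^2+D^2$, we have
$$\frac\lambda2\|\bar{\boldsymbol\theta}\|_2^2+\frac1n\sum_{i=0}^nc(W_i)\le S+O(h). \tag{12}$$

For $i\ge1$, the $i$th residual of $\bar{\boldsymbol\theta}+t\boldsymbol\xi$ is distributed as $W_i^t$. Writing $H(t)=\mathbb EF(\bar{\boldsymbol\theta}+t\boldsymbol\xi)$, we obtain
$$H(t)=\frac\lambda2\|\bar{\boldsymbol\theta}\|_2^2+\frac1n\sum_{i=1}^n\mathbb E\rho(W_i^t)+t^2D^2\ \le\ \frac\lambda2\|\bar{\boldsymbol\theta}\|_2^2+\frac1n\sum_{i=0}^nc(W_i^t). \tag{13}$$
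Combining (3), (12), (13) and $\Gamma\ge1$ gives $\min_tH(t)\le\Gamma F^*+O(h)$.

**Choosing the scale:** If $D=0$, then $H$ is constant and we are done. Otherwise the equality in (13) shows that $H(t)>H(0)$ whenever $tD>1$. Since $\frac1n\sum_{i=1}^n\sqrt{v_i}\le2\gamma D$, it also shows that $H$ is $(2\gamma L+2)$-Lipschitz as a function of $tD\in[0,1]$.

Some value of $t$ tried by the estimator therefore has $H(t)\le\Gamma F^*+O(h)$. Selecting the best candidate can only decrease the expectation. Sampling and evaluation to polynomially many bits add a further $O(h)$. Taking $h$ to be a sufficiently small multiple of $\epsilon$ completes the proof. ∎

## D Variational M-estimation

### D.1 Proof of Theorem 3

We show that every feasible $(\boldsymbol\eta,M)$ satisfies
$$\min_{\boldsymbol\theta}J(\boldsymbol\theta,\boldsymbol\eta)\le\beta\,\Phi(\boldsymbol\eta,M). \tag{14}$$
Thus the guarantee also applies when the relaxation is solved only approximately.

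Note that $\ell^*(0)=0$. If $\boldsymbol\eta=\mathbf 0$, the left side of (14) is $n$, and taking $\boldsymbol\nu=\mathbf 0$ gives $\Phi\ge n$. So assume $s>0$, and define $U=n-s$ and
$$B(\boldsymbol\nu)=\sum_i\eta_i\big(y_i\nu_i-\ell^*(\nu_i)\big)-\frac1{2\lambda s}\boldsymbol\nu^T(K\circ\boldsymbol\eta\boldsymbol\eta^T)\boldsymbol\nu.$$
Fenchel duality gives $\min_{\boldsymbol\theta}J(\boldsymbol\theta,\boldsymbol\eta)=U+\sup_{\boldsymbol\nu}B(\boldsymbol\nu)$, as in [1, Lemma 1].

Let $P=M-\boldsymbol\eta\boldsymbol\eta^T/s$. For any $\mathbf z$, Cauchy-Schwarz gives $(\mathbf z^T\boldsymbol\eta)^2=(\mathbf z^TM\mathbf 1)^2\le s\,\mathbf z^TM\mathbf z$, so $P\succcurlyeq0$. Moreover,
$$\operatorname{tr}P\le1-\|\boldsymbol\eta\|_2^2/s\le1-s/n=U/n.$$
Since $|\nu_i|\le L$, it follows that
$$\frac1{2\lambda}\boldsymbol\nu^T(K\circ P)\boldsymbol\nu=\frac1{2\lambda}\operatorname{tr}\big(\operatorname{diag}(\boldsymbol\nu)K\operatorname{diag}(\boldsymbol\nu)P\big)\le\frac{L^2\|K\|U}{2\lambda n}\le L^2\gamma^2U.$$

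The function $B$ is concave with $B(\mathbf 0)=0$, so $B(\boldsymbol\nu/\beta)\ge B(\boldsymbol\nu)/\beta$. Evaluating (7) at $\boldsymbol\nu/\beta$ and using $\beta^2-\beta=L^2\gamma^2$ gives
$$\Phi(\boldsymbol\eta,M)\ge U+\frac{B(\boldsymbol\nu)}\beta-\frac{L^2\gamma^2}{\beta^2}U=\frac{U+B(\boldsymbol\nu)}\beta.$$
Taking the supremum over $\boldsymbol\nu$ proves (14).

For equality, take $\ell(r)=|r|$, the observations $(1,1)$ and $(-1,1)$, and $\lambda=1/(2\gamma^2)$. This instance is $\gamma$-bounded. The relaxation is convex and symmetric in the two observations, so it has an optimum with $\eta_1=\eta_2$. For such weights $R_2=2$.

On the other hand, for $w\in(0,1)$ and $\mathbf z=(1,-1)^T$, the pair
$$\boldsymbol\eta=(1-w)\mathbf 1,\qquad M=\frac{1-w}2\mathbf 1\mathbf 1^T+\frac w2\mathbf z\mathbf z^T$$
is feasible. Writing $\sigma=\nu_1+\nu_2$ and discarding the first term of $M$, we get
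$$R_1\le2w+\sup_\sigma\Big\{(1-w)\sigma-\frac{\gamma^2w}2\sigma^2\Big\}=2w+\frac{(1-w)^2}{2\gamma^2w}.$$
At $w=(1+4\gamma^2)^{-1/2}$ the right side equals $2/\beta$. Hence $R_2\ge\beta R_1$. ∎

### D.2 Proof of Corollary 1

Take an instance from Appendix A.3 for the loss $\min(1,|r|)$, with $n$ observations and objective $F$. For an integer $k\ge2$, append $(k-1)n$ observations $(\mathbf 0,0)$ and set $\lambda=1/(2\gamma^2kn)$. The new instance is again $\gamma$-bounded.

Let $r_1,\dots,r_n$ be the residuals of the original observations, and let $q=\frac\lambda2\|\boldsymbol\theta\|_2^2=a\|\boldsymbol\theta\|_2^2/(kn)$. Then
$$\min_{\boldsymbol\eta}J(\boldsymbol\theta,\boldsymbol\eta)=\sum_{i=1}^n\min(1,|r_i|+q)+(k-1)n\min(1,q).$$
This is at most $nF(\boldsymbol\theta)$. If $q\le1$, it is at least $(1-1/k)\,nF(\boldsymbol\theta)$. If $q>1$, it is at least $n\ge nF^*$. Therefore
$$(1-1/k)\,nF^*\le R_0\le nF^*.$$
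For a sufficiently large constant $k$, the hardness claim follows from Theorem 1 and Proposition 1(iv).

It remains to compare the factors. For $\gamma\ge1$,
$$\beta\le\gamma+\frac12+\frac1{8\gamma}\qquad\text{and}\qquad\Gamma\ge\gamma+\frac14+\frac1{16\gamma},$$
so $\beta-\Gamma\le5/16$. For $\gamma\le1$, the derivative of $\beta-\Gamma$ with respect to $\gamma^2$ is
$$\frac1{\sqrt{1+4\gamma^2}}-\frac4{(4-\gamma^2)^2}\ge\frac1{\sqrt5}-\frac49>0.$$
The difference is thus at most its value at $\gamma=1$. In both cases it is less than $1/3$. ∎

### D.3 Proof of Theorem 4

Substitute $\mu_i=x_i\nu_i$. Then (7) becomes
$$\Phi(\boldsymbol\eta,M)=\sup_{\boldsymbol\mu}\Big\{3-s+\eta_2\mu_2-b\eta_3\mu_3-\tfrac12\boldsymbol\mu^TM\boldsymbol\mu\Big\}, \tag{15}$$
where $\mu_1=0$, $|\mu_2|\le2$ and $|\mu_3|\le T$.

**A small weight on the outlier gives a value below 2:** Let
$$\epsilon=\tfrac1{16},\qquad\boldsymbol\eta=\big(1,\epsilon,\tfrac{\epsilon}{2b}\big)^T,\qquad\mathbf z=\big(-\tfrac12,1,-\tfrac12\big)^T,\qquad M=\frac{\boldsymbol\eta\boldsymbol\eta^T}s+\frac{5\epsilon}9\mathbf z\mathbf z^T.$$
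Then $M\succcurlyeq0$ and $M\mathbf 1=\boldsymbol\eta$. The trace constraint holds because
$$1-\frac{\|\boldsymbol\eta\|_2^2}s=\frac{\sum_i\eta_i(1-\eta_i)}s\ge\frac{\epsilon(1-\epsilon)}{1+2\epsilon}=\frac{5\epsilon}6=\frac{5\epsilon}9\|\mathbf z\|_2^2.$$
The linear term in (15) is $\epsilon\sigma$ with $\sigma=\mathbf z^T\boldsymbol\mu$. Thus, for every $T$,
$$R_1\le2-\epsilon+\sup_\sigma\Big\{\epsilon\sigma-\frac{5\epsilon}{18}\sigma^2\Big\}=2-\frac1{160}. \tag{16}$$

**The optimal weight stays away from zero:** Suppose that, along a sequence $T\to\infty$, there are optimal solutions with $\eta_3\to0$. By compactness we may assume that they converge to a feasible pair $(\boldsymbol\eta,M)$ with $\eta_3=0$.

If $M_{33}>0$, put $M'=M-M_{:3}M_{3:}/M_{33}$ and $\mu_3=-2M_{23}/M_{33}$. Otherwise put $M'=M$ and $\mu_3=0$. In both cases the third row and column of $M'$ vanish, $M'\mathbf 1=\boldsymbol\eta$, and $\operatorname{tr}M'\le1$. Hence $M'_{22}-M'_{11}=\eta_2-\eta_1$, and so
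$$2M'_{22}\le1+\eta_2-\eta_1.$$
For $\boldsymbol\mu=(0,2,\mu_3)^T$ we have $\boldsymbol\mu^TM\boldsymbol\mu=4M'_{22}$. At the limit pair, the expression in braces in (15) therefore equals
$$3-\eta_1+\eta_2-2M'_{22}\ge2.$$
This fixed $\boldsymbol\mu$ is admissible for all large $T$. By continuity, $\liminf R_1\ge2$ along the sequence, contradicting (16). Consequently there is a constant $c_b>0$ such that, for all large $T$, every optimal solution has $\eta_3\ge c_b$.

**Rounding:** The rounded estimate minimizes the strictly convex function
$$\eta_2|2-2\theta|+\eta_3T|\theta+b|+\frac s2\theta^2.$$
At $\theta=-b$, the first and last terms have total slope at most $2+3b$ in absolute value. Once $c_bT>2+3b$, the unique minimizer is $\theta=-b$. Since $b$ is arbitrary and only the third observation changes, the response is unbounded. ∎
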